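# Coordinate Coding with Polynomially Many Anchors using Pooling Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate coding turns a nonlinear learning problem into a linear one, but it needs a number of anchor points exponential in the dimension of the data. We show that two assumptions, each insufficient alone, together remove this dependence: a Lipschitz Hessian, and the kind of invariance that motivates pooling. On the whole unit ball of $\mathbb R^d$, smooth functions invariant under local pooling groups are approximated to accuracy $\epsilon$ with $d^{\Theta(1/\epsilon^2)}$ anchors. The count is also polynomial for pyramid pooling, and it is independent of $d$ for sets and graphs. These classes can be learned in polynomial time at any fixed accuracy, under any input distribution. With only a Lipschitz gradient, the pooling and graph classes require exponentially many features and samples. For every finite group acting patch by patch, we characterize the complexity through the group's locally flat orbits.

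## 1. Introduction

We study how to learn a smooth function $f$ on the unit ball of $\mathbb R^d$ when $d$ is large and the data need not lie near a low dimensional manifold. We assume instead that $f$ is unchanged by a known group $G$ of transformations, such as independent shifts inside the patches of an image.

Local Coordinate Coding, or LCC (Yu et al., 2009), approximates $f(x)$ by a combination of its values at anchor points near $x$. Yu & Zhang (2010) added tangent directions and introduced a third smoothness constant $\nu$, which measures the variation of the Hessian. This improves the order of approximation, but the anchors must still cover the data. They closed by asking how coding and pooling interact with the classification function on whole images. We show that their smoothness condition, combined with the symmetry that pooling encodes, makes it unnecessary to cover the data.

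Existing theory measures the benefit of invariance by the size of the group. Mei et al. (2021) obtained polynomial savings in high dimension. For fixed $d$ and vanishing error, Bietti et al. (2021) showed that a finite group saves a factor $|G|$ in samples, that this is optimal, and that the rate remains cursed. Tahmasebi & Jegelka (2023) and Siegel et al. (2026) gave rates in terms of the quotient space. For the full permutation group, further gains come from the small number of invariant polynomials (Bachmayr et al., 2024; Tahmasebi & Weber, 2026).

At fixed accuracy and large $d$, we find a different picture. A group of order at most $3^d$ can reduce the complexity from $(c/\epsilon)^{d/3}$ to a polynomial in $d$, a saving far larger than $|G|$. Two groups of the same order can give polynomial and exponential complexity. To our knowledge, these are the first polynomial bounds for a full class of invariant functions with finitely many bounded derivatives under groups of order $e^{O(d)}$.

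The proofs use several known ideas. The conflict between symmetry and smoothness beyond second order goes back to Nemirovskii & Semenov (1973), who used it to obstruct smooth approximation in Hilbert space. Lasry & Lions (1986) showed that a Lipschitz gradient meets no such obstruction. Our coding combines symmetric criticality (Palais, 1979) with Lindeberg's replacement method (see Chatterjee, 2006), and it produces sparse vectors as Maurey's sampling argument does (Pisier, 1981). Our lower bounds smooth a distance function, as do those of Hinrichs et al. (2014).

Section 2 constructs the coding, and Section 3 applies it to pooling groups. Section 4 gives the learning algorithm, Section 5 the lower bounds, and Section 6 the remaining questions. Proofs are in Appendix A.

## 2. Coordinate Coding and its Invariant Extension

Throughout, $\|\cdot\|$ is the Euclidean norm, $G$ is a closed group of orthogonal maps of $\mathbb R^d$, and $0<\epsilon\le 1/2$. The letter $c$ denotes small positive constants. Constants are absolute unless stated otherwise. We use the smoothness conditions of Yu & Zhang (2010).

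**Definition 2.1 (Smooth Invariant Functions)** *A differentiable $f:\mathbb R^d\to\mathbb R$ is $(\alpha,\beta,\nu)$ smooth if, for all $x$ and $u$, we have $\|\nabla f(x)\|\le\alpha$ and*

$$|f(x+u)-f(x)-\nabla f(x)^\top u|\le\beta\|u\|^2,$$

$$|f(x+u)-f(x)-\tfrac12(\nabla f(x)+\nabla f(x+u))^\top u|\le\nu\|u\|^3 .$$

*For $\nu\ge1$, the class $\mathcal F_\nu(G)$ consists of the $(1,1,\nu)$ smooth functions with $|f(0)|\le 1$ and $f(gx)=f(x)$ for all $g\in G$. The value $\nu=\infty$ means that the last inequality is dropped.*

Our upper bounds take $\nu<\infty$ and never use $\beta$.

**Definition 2.2 (Anchor Number)** *$N(\epsilon)$ is the least size of a set $C\subset\mathbb R^d$ admitting weights $\gamma_v(x)\ge0$, with $\sum_{v\in C}\gamma_v(x)=1$, such that*

$$\Big|f(x)-\sum_{v\in C}\gamma_v(x)f(v)\Big|\le\epsilon\qquad\text{for all } f\in\mathcal F_\nu(G),\ \|x\|\le1. \tag{1}$$

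For a subgroup $H\subset G$, we call $\mathrm{Fix}(H)=\{x: gx=x\text{ for all }g\in H\}$ a *fixed subspace*. Intersections of fixed subspaces are fixed subspaces. At a point of a fixed subspace, the gradient of an invariant function lies in that subspace. To leading order, $f$ therefore depends quadratically on a normal displacement, and we can randomize the displacement as long as its mean square is preserved.

**Lemma 2.1 (Rounding Step)** *Let $W$ be a fixed subspace, and write $x=x'+u$ with $x'\in W$ and $u\perp W$. For every $f\in\mathcal F_\nu(G)$,*

$$\Big|f(x)-\tfrac12f(x')-\tfrac12f(x'+\sqrt2\,u)\Big|\le5\nu\|u\|^3. \tag{2}$$

To *round $x$ toward $W$*, toss a fair coin and move to $x'$ on heads and to $x'+\sqrt2u$ on tails. A *rounding procedure* repeats this step, choosing each subspace according to the past. Its *cost* is $\mathbb E\sum\|u\|^3$, where the sum runs over all steps. All our choices are made from finite lists with a fixed rule for ties, so they are measurable.

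**Lemma 2.2 (Coding by Rounding)** *Fix $M$ subspaces of dimension at most $D$. Suppose that from every point of the unit ball, a rounding procedure has cost at most $\epsilon/(10\nu)$ and stops almost surely at a point $Z$. Suppose that whenever $\|Z\|\le4/\epsilon$, the orbit of $Z$ meets one of the $M$ subspaces. Then*

$$N(\epsilon)\le M(6/\epsilon)^{2D}. \tag{3}$$

We thus need a cheap way to descend to small fixed subspaces.

**Definition 2.3 (Ladder)** *A ladder with steps $a_1,\dots,a_J\ge0$ is a sequence of finite families of fixed subspaces $\mathcal W_0=\{\mathbb R^d\},\mathcal W_1,\dots,\mathcal W_J$ with the following property. For every $W\in\mathcal W_{t-1}$ and $x\in W$, some $U\in\mathcal W_t$ satisfies*

$$\mathrm{dist}(x,W\cap U)\le a_t\|x\|.$$

**Theorem 2.1 (Invariant Coding)** *Suppose a ladder has $\sum_t a_t^3\le\epsilon/(40\nu)$. Suppose the members of $\mathcal W_J$ have dimension at most $D$ and fall into at most $M$ classes under $G$. Then (3) holds.*

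In the examples below, a vector with $j$ remaining parts has a part of relative size $O(j^{-1/2})$. Descending to $k$ parts costs about $\sum_{j>k}j^{-3/2}\le2/\sqrt k$, whatever the initial dimension. A Lipschitz gradient would give only $\|u\|^2$ in (2), and hence the divergent sum $\sum 1/j$. Section 5 shows that no other method avoids this difference.

## 3. Pooling Groups

### 3.1. Three families

*Local pooling.* The input consists of $n$ patches $x_i\in\mathbb R^r$, and $G=G_1\times\dots\times G_n$, where $G_i$ acts on patch $i$ and fixes no nonzero vector. Examples are sign changes of filter responses, phase changes of quadrature pairs, and cyclic shifts of patches whose means have been removed.

*Pyramid pooling.* The input is a $2^\ell\times2^\ell$ image, so $d=4^\ell$ with $\ell\ge1$. The group is generated by the rearrangements of the four quadrants of each dyadic square. These maps preserve the output of repeated $2\times2$ pooling, whichever symmetric rule is used in each layer. The group has order $24^{(d-1)/3}\le3^d$.

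*Sets and graphs.* The input is an array indexed by $\{1,\dots,n\}^p$ with entries in $\mathbb R^q$, and the symmetric group $S_n$ relabels all indices simultaneously. For $p=1$ this is a bag of patches, and for $p=2$, $q=1$ it is a weighted directed graph.

**Theorem 3.1 (Polynomially Many Anchors)** *Let $K=(\nu/\epsilon)^2$.*

*(a) For local pooling, $\ln N(\epsilon)=O\big(K\ln(2+n/K)+rK\ln(1/\epsilon)\big)$.*

*(b) For pyramid pooling, $\ln N(\epsilon)=O\big(K\ln(1/\epsilon)\ln d\big)$.*

*(c) For arrays, $\ln N(\epsilon)=O\big(qK^p\ln(1/\epsilon)+K\ln K\big)$ for every $n$, with a constant depending only on $p$.*

In (a), one may append $d_0$ coordinates on which $G$ acts trivially, such as the patch means. This increases $D$ by $d_0$ and adds $O(d_0\ln(1/\epsilon))$ to the bound.

These codings are necessarily nonlocal. For sign changes, suppose every orbit in the unit ball passed within $1/4$ of an anchor. Comparing volumes would give $|C|\,2^d4^{-d}\ge1$, that is, $|C|\ge2^d$.

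The argument behind Lemma 2.1 also identifies what needs to be pooled. For local pooling, let $S_i(x)$ be the average of $(gx_i)(gx_i)^\top$ over $g\in G_i$. For cyclic shifts this is the autocorrelation of the patch.

**Lemma 3.1 (Second Order Pooling)** *If $S_i(x)=S_i(y)$ for all $i$, then every $f\in\mathcal F_\nu(G)$ satisfies $|f(x)-f(y)|\le4\nu\sum_i\|x_i\|^3$.*

When all patches have norm $O(n^{-1/2})$, second order pooling therefore loses only $O(\nu/\sqrt n)$, however nonlinear $f$ is.

### 3.2. All finite patchwise groups

We now allow arbitrary dependence between the transformations of different patches. Fix a finite group $\Gamma$ of orthogonal maps of $\mathbb R^r$, and let $G$ be any subgroup of $\Gamma^n$. Write $G_x$ for the stabilizer of $x$.

**Definition 3.1 (Flat Orbits)** *For a finite group $G$, let $D(x)=\dim\mathrm{Fix}(G_x)$ and $\mathrm{sep}(x)=\min\{\|gx-x\|:gx\ne x\}$, with $\min\emptyset=\infty$. Put*

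$$R(\delta)=\max\{D(x):\|x\|\le1,\ \mathrm{sep}(x)\ge\delta\}.$$

*Define $R_*(\delta)$ in the same way under the weaker condition $\mathrm{sep}(x)\ge\delta/\ln^2(e+D(x))$.*

If we regard the orbit of $x$ as a manifold of dimension zero, its flatness constant $c(\mathcal M)$ in the sense of Yu & Zhang (2010) is exactly $1/\mathrm{sep}(x)$. Thus $R(\delta)$ counts the directions in which a locally flat orbit can move while keeping its symmetry. Note that

$$R(\delta)\le R_*(\delta)\le R\big(\delta/\ln^2(e+d)\big).$$

**Theorem 3.2 (Patchwise Groups)** *For every subgroup $G\subset\Gamma^n$, with constants depending only on $\Gamma$,*

$$\ln N(\epsilon)=O\big(R_*(c\epsilon^2/\nu)\,\ln(n/\epsilon)\big).$$

Theorem 5.1(c) gives a converse. In particular, Theorem 3.2 covers overlapping local transformations.

**Corollary 3.1 (Local Generators)** *Suppose $G\subset\Gamma^n$ fixes no nonzero vector and is generated by elements that each move at most $s$ patches. Then $R_*(\delta)=O(\delta^{-3s})$ for $\delta\le1$, with a constant depending only on $\Gamma$, $r$ and $s$. Hence $N(\epsilon)$ is polynomial in $n$ for fixed $\epsilon$ and $\nu$.*

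## 4. Algorithm

Let $C$ be the anchor set from Lemma 2.2, with $N=|C|$. We only need to sample from the code $\gamma(x)$. Given $T$ labeled examples, proceed as follows.

- To draw an anchor for $x$, run the rounding procedure. If $\|Z\|>4/\epsilon$, return $0$. Otherwise move $Z$ by an element of $G$ into one of the $M$ subspaces, and return the nearest anchor.
- Start from $w=0\in\mathbb R^C$. For each example $(x,y)$, draw two independent anchors $v,v'$ for $x$. Subtract $\frac12\sqrt{N/T}\,(w_v-y)$ from $w_{v'}$, and clip it to $[-5/\epsilon,5/\epsilon]$.
- Output $\hat f(x)=\bar w^\top\gamma(x)$, where $\bar w$ is the average iterate.

**Theorem 4.1 (Learning)** *Let $(X,Y)$ have any distribution with $\|X\|\le1$ and $|Y|\le1$, and put $L(f)=\mathbb E(f(X)-Y)^2$. With $T\ge10^4N/\epsilon^8$ independent examples,*

$$\big(\mathbb E\,L(\hat f)\big)^{1/2}\le\inf_{f\in\mathcal F_\nu(G)}L(f)^{1/2}+2\epsilon .$$

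If $(gX,Y)$ has the same law as $(X,Y)$ for all $g\in G$, then averaging a function over $G$ does not increase its loss. In that case $\hat f$ competes with the whole smooth class, invariant or not.

For the families of Theorem 3.1, one draw takes $O(d)$ explicit rounding steps in expectation. Cubic lattices can serve as the nets, at the price of changing the constant $6$ in (3). A prediction is obtained to accuracy $\epsilon$ in root mean square by averaging $O(\epsilon^{-4})$ draws. The number of arithmetic operations is therefore polynomial in $d$, $N$ and $1/\epsilon$.

## 5. Lower Bounds

Let $P(\epsilon)$ be the largest number of points in the unit ball on which $\mathcal F_\nu(G)$ realizes every pattern of values $\pm2\epsilon$. This quantity limits all methods.

**Lemma 5.1 (Features and Samples)** *Any linear space that approximates $\mathcal F_\nu(G)$ uniformly within $\epsilon$ on the unit ball has dimension at least $P(\epsilon)$. In particular, $N(\epsilon)\ge P(\epsilon)$. Any learner given at most $P(\epsilon)/2$ noiseless examples has expected squared error at least $2\epsilon^2$ for some input distribution and some target in the class.*

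**Theorem 5.1 (Lower Bounds)**

*(a) If $|G|\le b^d$ and $\epsilon\le c\,b^{-6}\min\{1,\nu/\sqrt{1+\ln|G|}\}$, then $P(\epsilon)\ge2^d$.*

*(b) For local pooling, suppose $\epsilon\le c$ and $k$ is an integer with $1\le k\le\min\{n,cK/r\}$. Then $P(\epsilon)\ge(\lfloor n/k\rfloor/4)^{k/2}$.*

*(c) If $G$ is finite, $\delta\le1$ and $\epsilon\le c\delta^3$, then $P(\epsilon)\ge2^{R(\delta)}$.*

Comparison with Section 3 gives four conclusions.

First, the exponent for local pooling is optimal up to a constant factor. For fixed $r$, small $\epsilon$ and $n\ge K^2$, both $N(\epsilon)$ and $P(\epsilon)$ equal $n^{\Theta(\nu^2/\epsilon^2)}$.

Second, the third derivative decides whether the curse holds. Take local pooling with fixed $r$ and patch groups of bounded order, and fix a small $\epsilon$. Then $N(\epsilon)=e^{o(d)}$ when $\nu=o(\sqrt d)$, while $N(\epsilon)\ge2^d$ when $\nu\ge\sqrt d$.

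Third, the bound for graphs is optimal up to logarithms. For small $\epsilon$, apply (a) with $n$ a small multiple of $K/\ln K$. This places $\sup_n\ln N(\epsilon)$ between $c(K/\ln K)^2$ and $O(K^2\ln K)$.

Fourth, for every patchwise group, $R$ determines $\ln N$ up to logarithmic factors and a polynomial change of scale. The order of the group does not. For even $d$, the group that changes the signs of $d/2$ disjoint pairs of coordinates has order $2^{d/2}$ and polynomial complexity. By the Gilbert–Varshamov bound, there is also a binary linear code of dimension $d/2$ and distance at least $d/10$. Its sign patterns form a group of the same order. For this group, $x=(1,\dots,1)/\sqrt d$ has trivial stabilizer and $\mathrm{sep}(x)\ge2/\sqrt{10}$, so (c) gives $P(\epsilon)\ge2^d$ for small $\epsilon$. The same argument applies to global cyclic shifts, with $x$ a coordinate vector.

*Table 1.* Number of anchors for small fixed $\epsilon$ and large $d$.

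| Symmetry | Lipschitz gradient ($\nu=\infty$) | Lipschitz Hessian ($\nu=1$) |
|---|---|---|
| None, or global shifts | $\ge2^d$ | $\ge2^d$ |
| Signs from a good code | $\ge2^d$ | $\ge2^d$ |
| Local pooling, fixed finite patch group | $\ge2^d$ | $d^{\Theta(\epsilon^{-2})}$ |
| Pyramid pooling | $\ge2^d$ | $d^{O(\epsilon^{-2}\ln(1/\epsilon))}$ |
| Graph relabeling, $d=n^2$ | $\ge2^d$ | $e^{O(\epsilon^{-4}\ln(1/\epsilon))}$ |

## 6. Discussions

Without symmetry, passing from a Lipschitz gradient to a Lipschitz Hessian improves a rate that remains exponential in the dimension. With pooling symmetries, it changes the complexity from exponential to polynomial. The anchors then belong on small fixed subspaces, which may be far from all of the data.

The results also show how strong the combined assumption is. By Lemma 3.1, an invariant classifier that separates two images with equal local autocorrelations and evenly spread energy by a constant margin needs $\nu$ of order at least $\sqrt n$. Our guarantees are not useful for such tasks. The exponent $\nu^2/\epsilon^2$ is unavoidable but can be large, and we make no empirical claims.

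Theorem 3.2 does not cover arbitrary groups that also move patches, although Theorem 3.1 treats two such families. Whether locally flat orbits characterize the complexity for every compact group remains open.

## A. Proofs

### A.1. Proof of Lemma 2.1

Convolution with a smooth radial probability density of small support preserves invariance and the smoothness inequalities, and it approximates $f$ uniformly. We may therefore assume $f\in C^\infty$. Apply the third inequality of Definition 2.1 to $tu$ and let $t\to0$. This gives $|\nabla^3f(x)[u,u,u]|\le12\nu\|u\|^3$ everywhere.

Let $W=\mathrm{Fix}(H)$. For $g\in H$ we have $g\nabla f(x')=\nabla f(gx')=\nabla f(x')$. Hence $\nabla f(x')\in W$, and so $\nabla f(x')^\top u=0$. By Taylor's theorem, for $t\ge0$,

$$\big|f(x'+tu)-f(x')-\tfrac12t^2\,u^\top\nabla^2f(x')u\big|\le2\nu t^3\|u\|^3. \tag{4}$$

Use (4) with $t=1$ and $t=\sqrt2$. The constant and quadratic terms cancel in (2), leaving at most $2(1+\sqrt2)\nu\|u\|^3\le5\nu\|u\|^3$. ∎

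### A.2. Proof of Lemma 2.2

Let $X_t$ be the position after $t$ steps, held constant after stopping. A step changes the squared norm by $\pm\|u\|^2$ with equal probabilities. Thus $\|X_t\|^2$ is a martingale, and $\mathbb E\|Z\|^2\le1$ by Fatou's lemma. Since $f$ is Lipschitz, $f(X_t)$ is bounded in $L^2$, so $\mathbb Ef(X_t)\to\mathbb Ef(Z)$. Summing (2) gives

$$|f(x)-\mathbb Ef(Z)|\le5\nu\,\mathbb E\sum\|u\|^3\le\epsilon/2.$$

In each of the $M$ subspaces, take a maximal $\epsilon/4$-separated subset of the ball of radius $4/\epsilon$ that contains $0$. By volume, it has at most $(1+32/\epsilon^2)^D\le(6/\epsilon)^{2D}$ points. Let $C$ be the union of these sets.

Let $V$ be the anchor drawn as in Section 4, and put $\gamma_v(x)=\Pr(V=v)$. By invariance and the Lipschitz condition,

$$\mathbb E|f(Z)-f(V)|\le\epsilon/4+\mathbb E\big[\|Z\|;\ \|Z\|>4/\epsilon\big]\le\epsilon/2 .$$

This proves (1). ∎

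### A.3. Proof of Theorem 2.1

At stage $t$, the current point $x$ lies in a designated $W\in\mathcal W_{t-1}$. Choose $U$ as in Definition 2.3 and round toward $W\cap U$. On heads, pass to stage $t+1$ with the subspace $U$. On tails, the new point still lies in $W$, and we repeat stage $t$ with a new choice of $U$. The procedure stops almost surely in a member of $\mathcal W_J$.

Put $A=\sum_ta_t^3\le1/80$. Then $a_t^2\le1/5$ and $\sum_t a_t^4\le 1/24$. Let $\rho_t$ be the norm at the end of stage $t$, so $\rho_0\le1$.

Number the tosses within a stage by $i=0,1,\dots$. Toss $i$ occurs with probability $2^{-i}$, and just before it the squared norm is at most $(6/5)^i\rho_{t-1}^2$. Conditionally on the start of stage $t$, the sums over this stage satisfy

$$\mathbb E\sum\|u\|^3\le a_t^3\rho_{t-1}^3\sum_i2^{-i}(6/5)^{3i/2}\le3a_t^3\rho_{t-1}^3,$$

$$\mathbb E\sum\|u\|^4\le a_t^4\rho_{t-1}^4\sum_i2^{-i}(6/5)^{2i}\le4a_t^4\rho_{t-1}^4 .$$

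Each toss increases the expected fourth power of the norm by exactly $\|u\|^4$. Hence $\mathbb E\rho_t^4\le(1+4a_t^4)\mathbb E\rho_{t-1}^4$. It follows that $\mathbb E\rho_t^4\le e^{1/6}$ and $\mathbb E\rho_t^3\le e^{1/8}\le4/3$ for all $t$. The total cost is at most $4A\le\epsilon/(10\nu)$, and Lemma 2.2 applies. ∎

### A.4. Proof of Theorem 3.1

For each integer $k\ge2$ we build a ladder with $\sum a_t^3=O(k^{-1/2})$, where the constant depends on $p$ in (c). The bounds then follow from Theorem 2.1 with $k$ a sufficiently large multiple of $\lceil K\rceil$. If the initial value of the index $j$ below is at most $k$, we use the ladder with no steps. "Energy" means squared norm.

**(a)** The vectors supported on a set $I$ of patches form the fixed subspace of $\prod_{i\notin I}G_i$. Take the families with $|I|=j$, for $j=n,n-1,\dots,k$. Deleting the patch of least energy gives a step of $j^{-1/2}$. Thus $\sum a_t^3\le2/\sqrt k$, with $M\le\binom nk\le(en/k)^k$ and $D\le rk$.

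**(b)** For a dyadic square $Q$ of side at least $2$, let $V_Q$ be the space of images that are supported on $Q$, are constant on its quadrants, and have sum zero. Each $V_Q$ has dimension $3$. Together with the constants, these spaces form the orthogonal Haar decomposition of $\mathbb R^d$.

Let $S$ be a nonempty set of such squares that is closed under taking ancestors. Let $W_S$ be the sum of the constants and the $V_Q$ with $Q\in S$. Then $W_S$ consists of the images that are constant on every dyadic square outside $S$. It is therefore the fixed subspace of the group generated by the quadrant rearrangements of those squares.

Call the minimal squares of $S$ its leaves. The branch of a leaf consists of the squares of $S$ that contain this leaf and no other. Branches are disjoint. If $S$ has $j\ge2$ leaves, deleting one branch gives an ancestor-closed set with $j-1$ leaves. Deleting the branch of least energy is thus a step of $j^{-1/2}$.

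Descend from $j=d/4$ to $j=k$. A set $S$ is determined by its leaves, and each leaf lies in at most $\ell$ squares of $S$. Hence $M\le d^k$ and $D\le1+3k\ell$.

**(c)** To a partition of $\{1,\dots,n\}$ into $j$ cells, associate the space of arrays fixed by all permutations that preserve each cell. The energy of a cell is the energy of the entries having at least one index in it. These energies sum to at most $p\|x\|^2$.

Set to zero all entries that touch the two cells of least energy. The resulting array lies in the space of the partition in which these two cells are merged. This gives a step of $\sqrt{2p/j}$. Descending from $j=n$ to $j=k$ contributes at most $2(2p)^{3/2}/\sqrt k$ to $\sum a_t^3$.

There are now at most $n^k$ classes of subspaces. Each subspace has dimension at most $q(pk)^p$, since every orbit of index tuples has a representative using only the first $p$ elements of each cell. If $n\le k^2$, we stop here, with $M\le k^{2k}$.

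If $n>k^2$, some cell has more than $k$ elements. The current subspace is then contained in $\mathrm{Fix}(S_B)$ for a set $B$ of size $k$, where $S_B$ denotes the permutations supported on $B$. This is a step of size zero. Continue with the families $\{\mathrm{Fix}(S_B):|B|=b\}$ for $b=k,\dots,n-k$.

Let $x\in\mathrm{Fix}(S_B)$, and let $z_i$ be the energy of the entries touching index $i$. By symmetry, $z_l\le p\|x\|^2/b$ for all $l\in B$. Some $i\notin B$ has $z_i\le p\|x\|^2/(n-b)$. The projection of $x$ onto $\mathrm{Fix}(S_{B\cup\{i\}})$ is the average of $x$ and its images under the transpositions $(i\,l)$, $l\in B$. Each image is within $2\sqrt{z_i+z_l}$ of $x$. The step is therefore at most $\sqrt{8p/\min\{b,n-b\}}$.

The cubes of these steps sum to at most $6(8p)^{3/2}/\sqrt k$. The last family has $M=1$ and $D\le q(k+p)^p$. ∎

### A.5. Proof of Lemma 3.1

Assume $f\in C^\infty$ as in A.1, and replace the patches of $x$ by those of $y$ one at a time. At patch $i$, let $x'$ be the current vector with this patch set to zero. Since $G_i$ fixes $x'$, the $i$th diagonal block $H_i$ of $\nabla^2f(x')$ commutes with $G_i$. Therefore

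$$x_i^\top H_ix_i=\mathrm{tr}(H_iS_i(x))=\mathrm{tr}(H_iS_i(y))=y_i^\top H_iy_i .$$

Also $\|x_i\|^2=\mathrm{tr}\,S_i(x)=\|y_i\|^2$. Applying (4) twice with $W=\mathrm{Fix}(G_i)$ and $t=1$ shows that the replacement changes $f$ by at most $4\nu\|x_i\|^3$. ∎

### A.6. Proof of Theorem 3.2

Put $\theta=\epsilon/(120\nu)$.

*The procedure.* We maintain a normal subgroup $H$ of $G$, initially trivial, and a point $x\in W=\mathrm{Fix}(H)$. Since $H$ acts patchwise, $W=\bigoplus_iW_i$, where each $W_i$ is the fixed subspace of a subgroup of $\Gamma$. Since $H$ is normal, $G$ preserves each $W_i$.

Put $\lambda=\ln(e+\dim W)$. For $g\in G$, let $I(g)$ be the set of $i$ such that $g$ acts nontrivially on $W_i$. Suppose some $g$ satisfies

$$I(g)\ne\emptyset\quad\text{and}\quad\sum_{i\in I(g)}\|x_i\|^2\le\theta^2/\lambda^4. \tag{5}$$

Let $H'$ be the normal subgroup generated by $H$ and $g$, and let $W'=\mathrm{Fix}(H')\subsetneq W$. For $i\notin I(g)$, all conjugates of $g$ act trivially on $W_i$, so $W_i'=W_i$. Rounding toward $W'$ therefore has $\|u\|\le\theta/\lambda^2$.

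Make this step, and replace $H$ by $H'$ on heads. Stop when no $g$ satisfies (5). At most $d$ heads can occur, so the procedure stops almost surely.

*Its cost.* Decompose $\mathbb R^d$ into the isotypic components of $G$. The fixed subspace of a normal subgroup is a sum of such components. Let $z_1,z_2,\dots$ be the energies of $x$ in the components. A step multiplies some of these energies, whose sum is $\|u\|^2\le1/2$, all by $0$ or all by $2$. It leaves the others unchanged.

Let $\phi(z)=z\ln(e/z)$ on $[0,1]$ and $\phi(z)=1$ for $z>1$, and put $\Phi=\sum_l\phi(z_l)\ge0$. For $z\le1/2$ we have $\frac12\phi(0)+\frac12\phi(2z)=\phi(z)-z\ln2$. Each step thus lowers $\Phi$ by exactly $\|u\|^2\ln2$ in expectation.

If $D=\dim W\ge1$, at most $D$ energies are nonzero, and concavity gives $\phi(z)\le1/D+z\ln D$. Hence $\Phi\le1+\lambda\|x\|^2$. This also holds when $W=\{0\}$.

For $j\ge0$, let $\tau_j$ be the first time at which $\lambda<2^{j+1}$. Optional stopping for the nonnegative martingale $\|x\|^2$ gives

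$$\mathbb E[\Phi_{\tau_j};\ \tau_j<\infty]\le1+2^{j+1}\le2^{j+2}.$$

The expected sum of $\|u\|^2$ from time $\tau_j$ on is therefore at most $2^{j+2}/\ln2\le6\cdot2^j$. Steps made while $2^j\le\lambda<2^{j+1}$ have $\|u\|\le\theta4^{-j}$. The total cost is at most

$$\sum_{j\ge0}6\theta\,2^{-j}=12\theta=\epsilon/(10\nu).$$

*Its final subspace.* For each nonzero fixed subspace $V$ of a subgroup of $\Gamma$, choose a unit vector $e_V\in V$ that is moved by every element of $\Gamma$ not fixing $V$ pointwise. This only requires avoiding finitely many proper subspaces of $V$. Let $\kappa>0$ be a lower bound on these finitely many displacements. It depends only on $\Gamma$.

Suppose the procedure stops at $Z\in W$ with $\|Z\|\le4/\epsilon$. Define $y_i=(\epsilon/4)\|Z_i\|e_{W_i}$, with $y_i=0$ if $W_i=\{0\}$. Then $\|y\|\le1$. If $I(g)=\emptyset$, then $gy=y$. Otherwise (5) fails, and

$$\|gy-y\|\ge\kappa\epsilon\theta/(4\lambda^2).$$

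So $G_y$ is the pointwise stabilizer of $W$. It contains $H$, and hence $\mathrm{Fix}(G_y)=W$. It follows that $\dim W\le D_*:=R_*(\kappa\epsilon\theta/4)$.

Such a $W$ has at most $D_*$ nonzero summands $W_i$. There are thus at most $(1+n2^{|\Gamma|})^{D_*}$ possibilities for $W$, and Lemma 2.2 completes the proof. ∎

### A.7. Proof of Corollary 3.1

Let $\|x\|\le1$ and $\mathrm{sep}(x)\ge\sigma$. Let $F$ be the set of patches with $\|x_i\|^2>\sigma^2/(9s)$, so $|F|\le9s/\sigma^2$.

If two generators $g,g'$ agree on $F$, they differ on at most $2s$ other patches. Then $\|gx-g'x\|^2\le8\sigma^2/9$, which forces $g^{-1}g'\in G_x$. The generators have at most $(1+|F||\Gamma|)^s$ distinct restrictions to $F$. So $G$ is generated by $G_x$ together with that many generators, each of which fixes a subspace of codimension at most $rs$. Since $\mathrm{Fix}(G)=\{0\}$,

$$D(x)\le rs\,(1+9s|\Gamma|/\sigma^2)^s .$$

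Taking $\sigma=\delta/\ln^2(e+D(x))$ gives $D(x)/\ln^{4s}(e+D(x))=O(\delta^{-2s})$. Hence $D(x)=O(\delta^{-3s})$. ∎

### A.8. Proof of Theorem 4.1

The function $w\mapsto L(w^\top\gamma)$ is convex. Since $v$ and $v'$ are independent given $(x,y)$, the vector with single nonzero entry $2(w_v-y)$ at position $v'$ is an unbiased estimate of its gradient. On the cube $[-5/\epsilon,5/\epsilon]^C$, this vector has norm at most $B=20/\epsilon$. The cube lies within distance $\rho=5\sqrt N/\epsilon$ of $0$.

Projected stochastic gradient descent with step $\rho/(B\sqrt T)$ returns an average iterate whose expected loss exceeds the minimum over the cube by at most $\rho B/\sqrt T$. This is the standard consequence of the regret bound for online gradient descent (Zinkevich, 2003). Here $\rho B/\sqrt T\le\epsilon^2$.

For $f\in\mathcal F_\nu(G)$, the vector $(f(v))_{v\in C}$ lies in the cube. By (1), its loss is at most $(L(f)^{1/2}+\epsilon)^2$. Taking square roots gives the claim. ∎

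### A.9. Proof of Lemma 5.1

Let $v_1,\dots,v_P$ be points realizing $P=P(\epsilon)$. If a linear space has dimension less than $P$, some nonzero $(\mu_j)$ satisfies $\sum_j\mu_jh(v_j)=0$ for every $h$ in the space. Choose $f$ with $\mu_jf(v_j)=2\epsilon|\mu_j|$ for all $j$. Then $\max_j|f(v_j)-h(v_j)|\ge2\epsilon$ for every such $h$.

For learning, take the uniform distribution on these points and independent random signs. At least half of the points are unseen, and the expected squared error at each of them is at least $4\epsilon^2$. ∎

### A.10. Proof of Theorem 5.1

We first prove a claim. Let $\xi$ be a standard Gaussian vector, and let $\eta\le1\le w$. Suppose $v_1,\dots,v_P$ lie in the unit ball, their orbits are pairwise at distance at least $\eta$, and $\mathbb E\max_g\xi^\top gv_j\le w$ for all $j$. Then

$$P(\epsilon)\ge P\quad\text{whenever}\quad\epsilon\le c\,\eta^6\min\{1,\nu/w\}. \tag{6}$$

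Fix $v=v_j$ and put $h_0(x)=\max_gx^\top gv$. This function is convex, subadditive, invariant and 1-Lipschitz, and

$$\mathrm{dist}(x,Gv)^2=\|x\|^2+\|v\|^2-2h_0(x).$$

Let $\lambda=\eta^2/25$. The Moreau envelope $h_1(x)=\min_y\{h_0(y)+\|x-y\|^2/(2\lambda)\}$ is invariant and 1-Lipschitz. Its gradient is $1/\lambda$-Lipschitz, and $h_0-\lambda/2\le h_1\le h_0$.

Put $\sigma=\lambda/w$ and $h(x)=\mathbb Eh_1(x+\sigma\xi)$. Convexity and subadditivity give $h_0(x)\le\mathbb Eh_0(x+\sigma\xi)\le h_0(x)+\lambda$. Hence $|h-h_0|\le\lambda$. The first two derivatives of $h$ are bounded by $1$ and $1/\lambda$. For a unit vector $u$, Gaussian integration by parts gives

$$|\nabla^3h(x)[u,u,u]|=\sigma^{-1}\big|\mathbb E\big[(u^\top\nabla^2h_1(x+\sigma\xi)u)\,\xi^\top u\big]\big|\le w/\lambda^2 .$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Define

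$$\psi_j(x)=\psi\big((\|x\|^2+\|v\|^2-2h(x))/\lambda\big).$$

This function is invariant and equals $1$ at $v_j$. Its support lies within distance $\sqrt{5\lambda}<\eta/2$ of $Gv_j$. The supports for different $j$ are thus disjoint, and $\|x\|\le2$ on them.

By the chain rule, the first two derivatives of $\psi_j$ are $O(\lambda^{-2})$ and the third is $O(w\lambda^{-3})$. Under the condition in (6), every sum $2\epsilon\sum_j\pm\psi_j$ therefore belongs to $\mathcal F_\nu(G)$. This proves the claim.

**(a)** Take $\eta=1/(2b)$ and a maximal set of points in the unit ball whose orbits are pairwise at distance at least $\eta$. The balls of radius $\eta$ around the points of these orbits cover the unit ball. Hence $P|G|\eta^d\ge1$, so $P\ge2^d$. The bound on the maximum of $|G|$ Gaussians allows $w=\sqrt{2+2\ln|G|}$. Now apply (6).

**(b)** Choose $k$ disjoint groups of $m=\lfloor n/k\rfloor$ patches, and a unit vector in each patch. A word in $\{1,\dots,m\}^k$ selects one patch from each group. Associate to it the sum of the selected unit vectors, divided by $\sqrt k$.

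At most $2^km^{k/2}$ words lie within Hamming distance $k/2$ of a given word. Greedy selection therefore gives at least $(m/4)^{k/2}$ words at pairwise distance at least $k/2$. Since $G$ preserves the norm of each patch, the corresponding orbits are at distance at least $1$.

Each orbit lies in the unit ball of a subspace of dimension $rk$, so we may take $w=\sqrt{rk}$. Apply (6) with $\eta=1$.

**(c)** Let $x$ attain $R(\delta)$, and let $W=\mathrm{Fix}(G_x)$. By volume, the ball of radius $\delta/8$ around $x/2$ in $W$ contains $2^{R(\delta)}$ points at pairwise distance at least $\delta/16$. They lie in the unit ball and are fixed by $G_x$.

For $g\notin G_x$, any two of these points $v,v'$, possibly equal, satisfy $\|gv-v'\|\ge\delta/2-\delta/4$. Their orbits are therefore distinct, and the union of the orbits is $\delta/16$-separated.

Place a smooth radial bump of radius $\delta/40$ and height $\pm2\epsilon$ at each point of this union, using one sign per orbit. The sum is invariant, and its first three derivatives are $O(\epsilon/\delta^3)$. It lies in $\mathcal F_\nu(G)$ when $\epsilon\le c\delta^3$. ∎
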